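# Global Factors or Structural Breaks? The Detection Boundary in Multilevel Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how weak a global factor can be and still be distinguished from structural breaks. The null hypothesis is that $M$ groups of time series are independent and piecewise stationary, with unknown break dates, jointly stationary regimes, and no moment or mixing condition. Given a bound on the breaks, we construct tests whose level is guaranteed in finite samples. We then find the minimax detection boundary, up to logarithmic factors, against a Gaussian one-factor alternative without local factors, when the group dimension is at least of order the sample size $T$ and all dimensions are polynomial in $T$. If regimes have polynomially large mean length $L$, the effective number of groups is $\min(M,L^3)$ for breaks arriving at random, and $\min(M,L^2)$ for breaks placed arbitrarily. Below these caps, as $M\to\infty$, the tests attain the exact threshold of the i.i.d. problem. Beyond them further groups do not help, because independent groups with independently timed breaks can reproduce the law of the factor model. For fixed $M$ and factors that dominate the noise, we also give a screening rule that allows local factors of any strength.

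## 1 Introduction

Large panels of time series often come in groups, such as sectors or countries. Multilevel factor models divide their dynamics into global factors, shared by several groups, and local ones. See Choi et al. (2018) and Andreou et al. (2019) for vector series, and Zhang et al. (2023) for matrix series. Liu, Lam and Cen (2026), hereafter LLC, add main effects and allow the factors to be piecewise stationary with long memory. They propose to test for a global factor, and to screen the groups that carry it, by a circular-shift bootstrap. Its level is supported by simulation, and their Remark 7 notes that it is designed for a single regime.

The difficulty with several regimes is basic. Non-random sequences are independent of one another, so without some stationarity any comovement is compatible with independence. Breaks are already known to imitate long memory (Diebold and Inoue, 2001), and breaks in loadings inflate the number of factors (Breitung and Eickmeier, 2011). With i.i.d. noise, pooling enough groups reveals an arbitrarily weak global factor; see Baik et al. (2005), Onatski et al. (2013) and, for stacked data, Baharav et al. (2025). Is this still so when each group has its own breaks?

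Existing tests do not answer the question. The shift tests of Harris (2020) and Yuan and Shou (2024) are valid in finite samples for arbitrary stationary series, and Yao and Zhou (2026) study what such tests can detect. All of them assume stationarity. Zhang (2026) tests independence of two nonstationary high-dimensional series, asymptotically and under short-range dependence. Liu et al. (2025) treat frequent mean shifts when testing for autocorrelation.

We show that the answer is governed by the *break load* $\sum_j\ell_j^{-1/2}$ of a group, where the $\ell_j$ are its regime lengths. Suppose that its expectation is at most $B$, and normalize the factor strength $\lambda$ so that the i.i.d. threshold is $M^{-1/2}$. For the Gaussian benchmark and growth conditions of Section 4.1, the detection boundary is, up to logarithmic factors,
$$\lambda\asymp M^{-1/2}\vee(B/T).$$

The upper bound uses a new test for many groups. Deleting the dates next to each candidate break charges one unit per break. Our test instead averages along each regime, which lowers the charge to $\ell^{-1/2}$.

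The lower bound shows that this charge is real even when breaks arrive independently at random. Stationarity does not restrict the joint law of the last date of one regime and the first date of another. We hide the factor in these pairs, while controlling how much the data reveal about the break dates. The idea of reweighting at randomly chosen positions comes from tampering attacks in cryptography (Austrin et al., 2014).

Section 2 fixes notation. Section 3 gives the model and the tests, and Section 4 the main results. Section 5 treats screening with local factors. All proofs are in the Supplementary Materials.

## 2 Notations

We write $[T]=\{1,\dots,T\}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the Euclidean or spectral norm, the Frobenius norm and the largest absolute entry. We put $\langle A,W\rangle=\operatorname{tr}(A'W)$. For a random variable, $\|\cdot\|_k$ is its $L^k$ norm. For $x\ge1$, $\lfloor x\rfloor_2$ is the largest power of two not exceeding $x$. Total variation distance is $d_{TV}$. Constants $c,C>0$ may change from line to line and depend only on the fixed constants in the statements. Throughout, $T\ge3$, $M\ge2$, and the level $\alpha\in(0,1)$ is fixed.

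## 3 Model and Tests

Group $m\in[M]$ is a $T\times n$ matrix $Y^{(m)}$ with rows $Y_t^{(m)\prime}$. Matrix observations are vectorized. Double centering at each date removes arbitrary main effects beforehand.

A *break set* $D\subseteq[T-1]$ lists the dates after which a new regime starts. It gives $K(D)=|D|+1$ regimes, of lengths $\ell_1,\dots,\ell_{K(D)}$. Let $\ell^-(t)$ and $\ell^+(t)$ count the dates in the regime of $t$ that are $\le t$ and $\ge t$, respectively.

A law for $(Y_t)_{t\in[T]}$ is *$D$-stationary* if there is a strictly stationary process $(Z_t^{(1)},\dots,Z_t^{(K(D))})_{t\in\mathbb Z}$ with $Y_t=Z_t^{(j)}$ for $t$ in regime $j$. Shifting a set of dates by a common amount then preserves their joint law, provided that no date leaves its regime. The *break load* is
$$\mathcal B(D)=\sum_j\ell_j^{-1/2}.$$
By Hölder's inequality,
$$K(D)\le\mathcal B(D)^{2/3}T^{1/3}.\tag{3.1}$$

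The law of a group has *load at most $B$* if it is a mixture $\sum_D\pi(D)P_D$ of $D$-stationary laws $P_D$ with $\sum_D\pi(D)\mathcal B(D)\le B$. The null hypothesis is

> $\mathcal H(B)$: the groups are independent, and the law of each has load at most $B$.

The laws and break dates may differ across groups. Local factors, long memory, heavy tails and non-ergodic series are all allowed.

### 3.1 Examples

**(a) Random breaks.** Each date belongs to $D$ independently with probability $1/L$, where $1\le L\le T$. The load is at most $10TL^{-3/2}$ (Lemma 4).

**(b) Arbitrary breaks.** Each group has at most $K$ breaks, at unknown non-random dates. The load is at most $K+1$.

**(c) The model of LLC.** Their factor series apply regime-specific filters to common i.i.d. innovations, so they are $D$-stationary with $K(D)$ bounded. Suppose there is no global common component, and the error series are stationary and independent across groups. Then the centered data satisfy $\mathcal H(B)$ with $B=O(1)$. If all regimes of each group have length of order $T$, then $B=O(T^{-1/2})$.

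Circular shifts can fail under a single break. Two copies of a non-random step sequence are independent, yet their sample correlation equals one at shift zero and at no other circular shift.

### 3.2 Tests

The first test is that of Harris (2020), applied under every candidate break set.

**Algorithm 1** (Deletion-shift test for group $m$).

1. Set $N=\lceil2/\alpha\rceil$ and $K_0=2B^{2/3}T^{1/3}/\alpha$. Choose a measurable score $V$.
2. For each $D$ with $K(D)\le K_0$, let $I=\{t:\ell^-(t)>N,\ \ell^+(t)>N\}$. For $|u|\le N$ compute
$$V_u(D)=V\big(I,\ (Y^{(m)}_{t+u})_{t\in I},\ \text{the other groups}\big).$$
3. Reject if $V_0(D)>V_u(D)$ for all these $D$ and all $0<|u|\le N$.

For a group with data $Y$, put $W=n^{-1/2}(YY'-nI_T)$. For a set of *reference groups*, let $h$ be a leading eigenvector of the sum of their matrices $W$, scaled so that $\|h\|^2=T$. The *quadratic score* is
$$V_u(D)=\sum_{t,s\in I}h_th_sW_{t+u,s+u},$$
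where $W$ belongs to group $m$ and all other groups form the reference.

When the signal in each group is very small, evidence has to be accumulated across groups. Define
$$U=\sum_{t,s<T}h_th_s(W_{ts}-W_{t+1,s+1}).$$
Given $D$, let $c_{ts}=h_th_s(2-\mathbb 1\{s\in D\})$ and define the smoothed boundary terms
$$R_D^-=\sum_{t\in D}\sum_{s<T}\frac{c_{ts}}{w^-_{ts}}\sum_{0\le u<w^-_{ts}}W_{t-u,s-u},\qquad R_D^+=\sum_{t\in D}\sum_{s<T}\frac{c_{ts}}{w^+_{ts}}\sum_{0\le u<w^+_{ts}}W_{t+1+u,s+1+u},$$
where $w^-_{ts}=\lfloor\ell^-(t)\wedge\ell^-(s)\rfloor_2$ and $w^+_{ts}=\lfloor\ell^+(t+1)\wedge\ell^+(s+1)\rfloor_2$.

**Algorithm 2** (Pooled test with target strength $\lambda>0$).

1. Take the first $M_1=\lceil M/\log T\rceil\wedge(M-1)$ groups as test groups. Compute $h$ from the others.
2. Set $J=1+\lfloor\log_2T\rfloor$, $\sigma=\sqrt T\log T$, $\kappa=\sqrt T\log^3T$, and
$$b=\kappa(B+\lambda B^{2/3}T^{1/3}),\qquad \bar\sigma=(2+8J)\sigma T,\qquad\gamma=\frac{\log^2T}{\lambda MT^{3/2}}\wedge\frac1{b+\bar\sigma}.$$
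3. For each test group $m$, compute $\phi_m=U\mathbb 1_{\mathcal E}-b-\bar\sigma\mathbb 1_{\mathcal E^c}$, where
$$\mathcal E=\big\{\|W\|\le\sigma,\ \text{ and }\ |R_D^-|+|R_D^+|\le\kappa\{\mathcal B(D)+\lambda K(D)\}\ \text{ for every }D\big\}.$$
4. Reject if $\prod_{m\le M_1}(1+\gamma\phi_m)\ge1/\alpha$.

The product in Step 4 is a betting statistic, as in Waudby-Smith and Ramdas (2024). Both algorithms search over break sets, and we do not claim that they run in polynomial time when there are many breaks.

## 4 Assumptions and Theoretical Results

### 4.1 Assumptions

The following conditions are used only for power and for lower bounds. Fix $c_0\in(0,1)$ and $C_0\ge1$.

**(G1)** (Benchmark alternative of strength $\lambda$.) For all $m$ and $t$,
$$Y_t^{(m)}=a_mg_t+E_t^{(m)},\qquad\|a_m\|^2=n\tau,\qquad\lambda=\tau\sqrt{nT},$$
where the $E_t^{(m)}$ are i.i.d. $N(0,I_n)$. The loadings $a_m$ and the path $g$ are unknown and non-random. They satisfy $\|g\|^2=T$, $\|g\|_{\max}\le C_0\sqrt{\log T}$, and
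$$\Big|\sum_{t\le T-u}g_tg_{t+u}\Big|\le(1-c_0)T,\qquad 1\le u\le\lceil2/\alpha\rceil.$$

**(R1)** (Growth.) $T\to\infty$, with $c_0T\le n\le T^{C_0}$, $M\le T^{C_0}$ and $2T^{-1/2}\le B\le T^{1-c_0}$.

Thus $\tau$ is the average signal-to-noise ratio per series. The last condition in (G1) excludes paths that barely change under a shift. Power statements uniform over (G1) extend to random paths that satisfy its conditions with probability tending to one and are independent of the noise.

### 4.2 Level and power

**Theorem 1** (Finite-sample level). *For all $T,n,M,B$ and $\lambda$:*

*(i) If group $m$ is independent of the other groups and has load at most $B$, then Algorithm 1 rejects with probability at most $\alpha$, whatever the score.*

*(ii) Under $\mathcal H(B)$, Algorithm 2 rejects with probability at most $\alpha$.*

**Theorem 2** (Power). *Let (R1) hold, fix $\varepsilon>0$, and suppose that*
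$$\lambda^2(M-1)\ge1+\varepsilon,\qquad\lambda\ge(B/T)\log^4T.$$
*Use Algorithm 1 with the quadratic score if $\lambda\ge\log^{-5}T$, and Algorithm 2 otherwise. Then the power tends to one uniformly over (G1).*

### 4.3 Mimicking a global factor by breaks

For $g\in\{\pm1\}^T$, let $Q_g$ be the law of one group $Y_t=ag_t+E_t$, where $a$ has i.i.d. entries uniform on $\{\pm\sqrt\tau\}$ and the noise is as in (G1).

**Theorem 3** (Breaks reproduce the factor model). *Let $c_0T\le n\le T^{C_0}$ and fix $C_1>0$. There is $c>0$ such that the following holds for all large $T$ and every $g\in\{\pm1\}^T$. Suppose that either*

*(R) each date is a break independently with probability $1/L$, where $1\le L\le T$, and $\lambda\le cL^{-3/2}/\log^3T$; or*

*(O) each date is isolated by breaks on both sides, independently with probability $\theta$, and $\lambda\le c\theta/\log^{5/2}T$.*

*Let $\pi$ be the resulting law of $D$. Then there are $D$-stationary laws $P_D$ such that*
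$$d_{TV}\Big(\sum_D\pi(D)P_D,\ Q_g\Big)\le T^{-C_1}.$$
*Under each $P_D$, deleting the first date of every regime leaves i.i.d. observations.*

**Remark 1.** Take $C_1>C_0$ and use independent copies for the $M$ groups. The whole panel is then reproduced up to an error tending to zero, although the break dates are not synchronized. The laws $P_D$ depend on $g$ and $D$, and they make different regimes of a group dependent.

**Remark 2.** The exponent in (R) has a simple origin. With $K\approx T/L$ regimes, about $K^2$ entries of $W$ pair a last date with a first date. Each can be shifted by about $K^{-1/2}$ without exposing the break dates. The factor shifts all $T^2$ entries by $\lambda/\sqrt T$. Equating $K^{3/2}$ with $\lambda T^{3/2}$ gives $\lambda=L^{-3/2}$.

### 4.4 The detection boundary

Let $\beta^*$ be the supremum, over tests of level $\alpha$ under the null, of the smallest power over (G1).

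**Theorem 4** (Minimax boundary). *Let (R1) hold, take the null $\mathcal H(B)$, and fix $\varepsilon\in(0,1)$.*

*(i) If $\lambda^2(M-1)\ge1+\varepsilon$ and $\lambda\ge(B/T)\log^4T$, then $\beta^*\to1$.*

*(ii) If $\lambda\le(B/T)\log^{-4}T$, then $\limsup\beta^*\le\alpha$.*

*(iii) If $\lambda^2M\le1-\varepsilon$, then $\limsup\beta^*\le\alpha+\{\alpha(\varepsilon^{-1/2}-1)\}^{1/2}$.*

*The same three statements hold for two smaller nulls: independent groups as in Example (a), with $B=10TL^{-3/2}$; and independent groups as in Example (b), with $B=K+1$ and $K\ge\log^2T$.*

Up to logarithmic factors, the boundary is therefore $M_{\rm eff}^{-1/2}$, with $M_{\rm eff}$ as follows.

| Breaks in each group | $M_{\rm eff}$ |
|---|---|
| Load at most $B$ | $\min\{M,(T/B)^2\}$ |
| Random, at rate $1/L$ | $\min(M,L^3)$ |
| $T/L$ breaks at arbitrary dates | $\min(M,L^2)$ |

The bound in (iii) is below one for small $\alpha$, and its proof uses only the i.i.d. Gaussian null. Hence, if $M\to\infty$ and $M\le(T/B)^2\log^{-8}T$, the threshold for consistent detection is exactly $\lambda^2M=1$. In that range, validity under all of $\mathcal H(B)$ costs nothing, even in the constant. For the long regimes of Example (c), the range extends to $M=T^3/\log^9T$.

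**Remark 3.** The lower bounds hold for any alternative class containing (G1), including classes with local factors. Theorem 2 covers Kronecker loadings as a special case, but the least favourable loadings in Theorem 3 are unstructured. We have not removed the logarithmic gap, and Theorem 2 does not cover local factors under the alternative.

## 5 Detection and Screening with Local Factors

Let $M$ be fixed. Write $Y^{(m)}=F^{(m)}\Lambda_m'+E^{(m)}$, where $F^{(m)}$ holds the boundedly many global and local factor series of group $m$. The groups in an active set $\mathcal A$, with $|\mathcal A|\ne1$, have a common column $g$ in $F^{(m)}$. For $m\in\mathcal A$, let $a_m$ be the part of its loading that is orthogonal to the other columns of $\Lambda_m$.

For $\nu>0$ put $\Pi(X)=XX'(XX'+\nu I)^{-1}$, and let $X_I$ denote the rows of $X$ in $I$. Run Algorithm 1 for each group at level $\alpha/M$, with the score
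$$V_u(D)=\max_{m'\ne m}\big\|\Pi(Y^{(m)}_{I+u})^{1/2}\,\Pi(Y^{(m')}_I)^{1/2}\big\|.$$
Let $\widehat{\mathcal A}$ be the set of rejected groups. With the $N$ and $K_0$ of that level, consider the following conditions.

**(P1)** $\max_m\|E^{(m)}\|^2=o_P(\nu)$, and $\nu=o(T\|a_m\|^2)$ for $m\in\mathcal A$.

**(P2)** $\max_{m,t}\|F_t^{(m)}\|^2=o_P(T/K_0)$. For $m\ne m'$ and $0<|u|\le N$, the sample second-moment matrix of $(F_{t+u}^{(m)\prime},F_t^{(m')\prime})'$ over $N<t\le T-N$ has eigenvalues in $[c,C]$ with probability tending to one.

**Theorem 5** (Screening). *Suppose each group outside $\mathcal A$ is independent of all other groups and has load at most $B$. Then $P(\widehat{\mathcal A}\subseteq\mathcal A)\ge1-\alpha$ for every $T$. Under (P1) and (P2), also $P(\widehat{\mathcal A}\supseteq\mathcal A)\to1$.*

Unlike Assumption (R2) of LLC, no condition compares global with local strengths. The numbers of factors need not be known. Under (G1) with $n\asymp T$, a $\nu$ satisfying (P1) exists whenever $\lambda\to\infty$, which is the order given by Theorem 4 for fixed $M$.

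# Supplementary Materials

## A Proof of Theorems

***Proof of Theorem 1.*** By (3.1) and Jensen's inequality, a load of at most $B$ gives
$$\mathbb EK(D)\le B^{2/3}T^{1/3}.\tag{A.1}$$

(i) Condition on the other groups and on the true break set $D$ of group $m$. Replacing $Y_{t+u}$ by $Z^{(j)}_{t+u}$, for $t$ in regime $j$, extends $V_u(D)$ from $|u|\le N$ to a stationary sequence indexed by $\mathbb Z$. The events
$$\{V_v>V_{v+u}\text{ for all }0<|u|\le N\},\qquad v=0,\dots,N,$$
are disjoint and equally likely. If $K(D)\le K_0$, rejection implies the event with $v=0$, which has probability at most $1/(N+1)\le\alpha/2$. By (A.1), $P(K(D)>K_0)\le\alpha/2$.

(ii) Condition on the reference groups, so that $h$ is fixed, and on the break set $D$ of a test group. If $X$ and $\tilde X$ have the same law and are bounded by $x$ in absolute value on $\mathcal E$, then
$$\mathbb E[(X-\tilde X)\mathbb 1_{\mathcal E}]\le2xP(\mathcal E^c).\tag{A.2}$$
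Indeed, clipping both at $\pm x$ changes nothing on $\mathcal E$, and the clipped variables have equal means.

By the symmetry of $W$, $U=U^\circ+S^--S^+$. Here $U^\circ$ is the part of $U$ with $t,s\notin D$, and
$$S^-=\sum_{t\in D}\sum_{s<T}c_{ts}W_{ts},\qquad S^+=\sum_{t\in D}\sum_{s<T}c_{ts}W_{t+1,s+1}.$$
The term $U^\circ$ is a difference of two quadratic forms with the same law, each bounded by $\sigma T$ on $\mathcal E$. Hence $\mathbb E[U^\circ\mathbb 1_{\mathcal E}]\le2\sigma TP(\mathcal E^c)$.

For $0\le i,j<J$, define
$$A_i=\{t\in D:\lfloor\ell^-(t)\rfloor_2=2^i\},\qquad B_j=\{s<T:\lfloor\ell^-(s)\rfloor_2=2^j\}.$$
On $A_i\times B_j$ we have $w^-_{ts}=2^{i\wedge j}$. For $0\le u<2^{i\wedge j}$, a shift by $-u$ keeps every date of $A_i\cup B_j$ in its regime. So the sums $\sum_{A_i\times B_j}c_{ts}W_{t-u,s-u}$ have the same law for these $u$. On $\mathcal E$ they are bounded by $2\sigma\|h_{A_i}\|\|h_{B_j}\|$, and these bounds sum over $i,j$ to at most $2\sigma JT$. Applying (A.2) and averaging over $u$ gives
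$$\mathbb E[(S^--R_D^-)\mathbb 1_{\mathcal E}]\le4\sigma JTP(\mathcal E^c).$$
Forward shifts give the same bound for $R_D^+-S^+$. By the definition of $\mathcal E$,
$$\mathbb E[U\mathbb 1_{\mathcal E}]\le\kappa\{\mathcal B(D)+\lambda K(D)\}+\bar\sigma P(\mathcal E^c).$$

Averaging over $D$ and using (A.1) yields $\mathbb E\phi_m\le0$. Also $|\phi_m|\le b+\bar\sigma$, because $|U|\le2\sigma T$ on $\mathcal E$. Given $h$, the factors $1+\gamma\phi_m$ are thus nonnegative and independent, with means at most one. Markov's inequality finishes the proof. $\square$

***Proof of Theorem 2.*** Take any sequence of alternatives in (G1). For one group write $W=\delta gg'+\widetilde W$, where $\delta=\lambda/\sqrt T$. If Algorithm 2 is used, then $M\ge\lambda^{-2}\ge\log^{10}T$, so $M_1=o(M)$. In both cases, therefore, the number $M_0$ of reference groups eventually satisfies $\lambda^2M_0\ge1+\varepsilon/2$. We condition on an $h$ with the properties in Lemma 2.

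*Step 1: Algorithm 1.* By Lemma 1,
$$V_u(\varnothing)=\delta\Big(\sum_{N<t\le T-N}h_tg_{t+u}\Big)^2+O_P(T\sqrt{1+\lambda}).$$
By Lemma 2 and (G1), with probability tending to one,
$$V_0(\varnothing)-V_u(\varnothing)\ge c\lambda T^{3/2},\qquad0<|u|\le N.$$
Any candidate $D$ removes at most $2NK_0=O(T^{1-2c_0/3})$ dates. Uniformly in $D$ and $u$,
$$|V_u(D)-V_u(\varnothing)|\le2\|W\|\sqrt T\,\|h\|_{\max}\sqrt{2NK_0}=O_P\big((1+\lambda)T^{3/2-c_0/3}\sqrt{\log T}\big).$$
This is $o_P(\lambda T^{3/2})$ when $\lambda\ge\log^{-5}T$, so the test rejects with probability tending to one.

*Step 2: the event $\mathcal E$.* Now let $\lambda<\log^{-5}T$. We show that $P(\mathcal E^c)=O(T^{-C_0-1})$. Lemma 1 handles the condition $\|W\|\le\sigma$. We treat $R_D^-$; the argument for $R_D^+$ is the same with time reversed.

Let $e_t$ be the coordinate vectors, and put $\Gamma_{t,s,w}=w^{-1}\sum_{0\le u<w}e_{t-u}e_{s-u}'$, so that $\|\Gamma_{t,s,w}\|_F^2=1/w$. Then $R_D^-=\langle A_D,W\rangle$, where
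$$A_D=\sum_{t\in D}\sum_{s<T}c_{ts}\Gamma_{t,s,w^-_{ts}}.$$
Write $K=K(D)$. The signal contributes
$$\delta|g'A_Dg|\le2\delta\|g\|_{\max}^2\|h\|_{\max}KT\le C\lambda K\sqrt T\log^{3/2}T=o(\kappa\lambda K).$$

For the noise, let $w_t=\lfloor\ell^-(t)\rfloor_2$ and decompose
$$A_D=\sum_{t\in D}A_{t,w_t}+A_D^\circ,\qquad A_{t,w}=2h_t\sum_{s=w}^{T-1}h_s\Gamma_{t,s,w}.$$
For fixed $t$, different values of $s$ occupy different diagonals. Hence $\|A_{t,w}\|_F^2\le CT\log T/w$. There are at most $T^2$ matrices $A_{t,w}$, and they do not depend on $D$. Apply Lemma 1 with $x=C\log T$ and take a union bound. With probability $1-O(T^{-C_0-1})$, for all $D$,
$$\sum_{t\in D}|\langle A_{t,w_t},\widetilde W\rangle|\le C\sqrt T\log T\sum_{t\in D}w_t^{-1/2}\le C\sqrt T\,\mathcal B(D)\log T.$$

In $A_D^\circ$, the terms with $s\notin D$ and $\ell^-(s)\ge w_t$ cancel. A term with $\ell^-(s)<w_t$ has squared norm at most $C\|h\|_{\max}^4/\ell^-(s)$. Each remaining term has $s\in D$ and squared norm at most $\|h\|_{\max}^4$. Terms with different $(t,s)$ have disjoint supports, since different $t\in D$ use rows from different regimes. As $\sum_s1/\ell^-(s)\le CK\log T$,
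$$\|A_D^\circ\|_F^2\le CK^2\log^3T.$$
At most $T^{K-1}$ break sets have $K$ regimes. Apply Lemma 1 with $x=CK\log T$, noting that $K\le T\le n/c_0$. With probability $1-O(T^{-C_0-1})$, for all $D$,
$$|\langle A_D^\circ,\widetilde W\rangle|\le CK^{3/2}\log^{5/2}T\le C\sqrt T\,\mathcal B(D)\log^{5/2}T,$$
where the last step is (3.1). Both noise bounds are $o(\kappa\mathcal B(D))$, which proves the claim. As $M\le T^{C_0}$, the event $\mathcal E$ holds for all test groups with probability tending to one.

*Step 3: the product.* We have $B/T\le\lambda\log^{-4}T\le\log^{-9}T$, and therefore $b=o(\lambda T^{3/2})$. Also $\bar\sigma\le CT^{3/2}\log^2T$ and $\lambda M\ge1/\lambda\ge\log^5T$. It follows that $\gamma=\log^2T/(\lambda MT^{3/2})$ and $\gamma(b+\bar\sigma)\to0$.

Let $\psi_m=U-b$ for group $m$. By Lemmas 1 and 2, the $\psi_m$ are independent, with means of exact order $\lambda T^{3/2}$ and variances at most $CT^2$. We use
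$$\log(1+x)\ge x-x^2,\qquad x\ge-2/3.\tag{A.3}$$
When all the events $\mathcal E$ hold, the logarithm of the product is at least $\gamma\sum\psi_m-\gamma^2\sum\psi_m^2$. The first sum has mean at least $c\log T$ and variance at most $C\log^3T/(\lambda^2MT)\to0$. The second has mean at most $C(M^{-1}+T^{-1})\log^3T\to0$. So the product tends to infinity in probability. $\square$

***Proof of Theorem 3.*** Under $Q_g$ the $n$ columns $y^1,\dots,y^n\in\mathbb R^T$ are i.i.d. We generate them one at a time.

*Step 1: expansion of one column.* Let $P$ be the law of $T$ i.i.d. variables, each distributed as $\sqrt\tau\xi+N(0,1)$, where $\xi$ is a uniform sign. Under $P$, the variables $\zeta_t=g_t\tanh(\sqrt\tau y_t)$ are independent and symmetric. The density of one column of $Q_g$ relative to $P$ is $q=\mathbb E_\xi\prod_t(1+\xi\zeta_t)$. Telescoping twice gives
$$q=1+\sum_{s<t}\Delta_{st},\qquad\Delta_{st}=\zeta_s\zeta_t\,\mathbb E_\xi\prod_{r<s}(1+\xi\zeta_r).\tag{A.4}$$
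Integrating $\Delta_{st}$ over either $y_s$ or $y_t$ gives zero.

Let $k=\lceil C_2\log T\rceil$, with $C_2$ a large constant. Suppose $k\tau T\le1$, as will be checked in Step 2. Then $\|\zeta_t\|_k\le2\sqrt{k\tau}$, and
$$\mathbb E(1\pm\zeta_t)^k\le\mathbb E\cosh(k\sqrt\tau y_t)=e^{k^2\tau/2}\cosh(k\tau)\le e^{k^2\tau}.$$
So each product in (A.4) has $L^k$ norm at most $e$. Martingale differences satisfy $\|\sum d_i\|_k^2\le(k-1)\sum\|d_i\|_k^2$ for $k\ge2$ (Rio, 2009). Apply this to the sum over $t$ and then to the sum over $s$. For any constants $x_{st}$,
$$\Big\|\sum_{s<t}x_{st}\Delta_{st}\Big\|_k\le11k^2\tau\Big(\sum x_{st}^2\Big)^{1/2}.\tag{A.5}$$

*Step 2: open pairs.* Generate $D$ from i.i.d. Bernoulli$(\theta)$ variables $\omega_t$, and let $|\omega|$ be their sum. Put $K_1=2\theta T+k$. Chernoff's bound gives $P(|\omega|>K_1)\le e^{-k}$.

- In case (R), $\theta=1/L$ and $D=\{t<T:\omega_t=1\}$. A pair $s<t$ is *open* if $\omega_s=\omega_{t-1}=1$. Set $\theta_*=\theta^2$ and $v=K_1+2$.
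- In case (O), date $t$ is isolated when $\omega_t=1$. A pair $s<t$ is *open* if $\omega_t=1$. Set $\theta_*=\theta$ and $v=T$.

In both cases an open pair contains a first date and a last date of a regime, and each pair is open with probability at least $\theta_*$.

For a pair $z$, let $\omega^z$ be obtained from $\omega$ by setting to one the one or two entries that make $z$ open. If $|\omega|\le K_1$, then $\omega^z$ has at most $v(K_1+2)$ open pairs. They include all those of $\omega$, and at most $4v$ others.

In case (R), $v\le5kT/L$. So in either case the assumed bound on $\lambda=\tau\sqrt{nT}$ implies
$$k^{5/2}\tau\sqrt{nv}/\theta_*\le c_1,\tag{A.6}$$
where $c_1$ can be made as small as we wish by the choice of $c$. Since $\theta_*/\sqrt v\le T^{-1/2}$ and $n\ge c_0T$, this also gives $k\tau T\le1$.

*Step 3: construction.* Suppose the joint law of $\omega,y^1,\dots,y^{i-1}$ has been defined. Let
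$$p_{z,i}=P(z\text{ is open}\mid y^1,\dots,y^{i-1}),\qquad f_{i,\omega}=\sum_{z\text{ open in }\omega}\frac{\Delta_z(y^i)}{p_{z,i}\vee(\theta_*/4)}.$$
Let $\mathbb E_{\rm f}$ and $\mathbb E_{\rm l}$ integrate out, under $P$, the entries of $y^i$ at the first dates and at the last dates of the regimes of $\omega$. These operators commute, and both annihilate $f_{i,\omega}$. Writing $[f]$ for $f$ clipped at $\pm1/8$, define
$$\Phi_{i,\omega}=1+(\mathrm{Id}-\mathbb E_{\rm f})(\mathrm{Id}-\mathbb E_{\rm l})[f_{i,\omega}].$$
Then
$$1/2\le\Phi_{i,\omega}\le3/2,\qquad\mathbb E_{\rm f}\Phi_{i,\omega}=\mathbb E_{\rm l}\Phi_{i,\omega}=1.$$
Given $\omega$ and the earlier columns, draw $y^i$ from the density $\Phi_{i,\omega}$ relative to $P$.

Given $\omega$, the data have density $\prod_i\Phi_{i,\omega}$. Integrate out the last dates of $y^n$, then those of $y^{n-1}$, and so on. The result is one. The same holds for the first dates. By Lemma 3 the law given $\omega$ is $D$-stationary, and deleting the first dates leaves i.i.d. data. Both properties are preserved on mixing over the $\omega$ that give the same $D$. This defines $P_D$.

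*Step 4: norm bounds.* The norms here are taken over $y^i\sim P$, with the earlier columns fixed. Put $r_{i,\omega}=\Phi_{i,\omega}-1-f_{i,\omega}$, so that
$$\|r_{i,\omega}\|_1\le4\|f_{i,\omega}-[f_{i,\omega}]\|_1.$$
Let $\eta=1/(6\sqrt{kn})$. Note that $K_1+2\le Cn$. If $|\omega|\le K_1$, then (A.5) and (A.6) give
$$\|f_{i,\omega}\|_k\vee\|f_{i,\omega^z}\|_k\le\frac1{8e},\qquad\|f_{i,\omega^z}-f_{i,\omega}\|_k\le\frac{\eta}{4e}.\tag{A.7}$$
Since $|f-[f]|\le8^{k-1}|f|^k$, it follows that
$$\|r_{i,\omega}\|_1\vee\|r_{i,\omega^z}\|_1\le e^{-k}/2.\tag{A.8}$$
For arbitrary $\omega$, (A.5) and (A.6) give $\|f_{i,\omega}\|_1\le T$, and so $\|r_{i,\omega}\|_1\le4T$.

*Step 5: the break dates stay hidden.* Fix $i$ and $z$, and let $\mathcal L(\omega)=\prod_{j<i}\Phi_{j,\omega}$. The entries of $\omega$ are independent under the prior, so
$$\mathbb E_\omega[\mathcal L(\omega)\mathbb 1\{z\text{ open}\}]=P(z\text{ open})\,\mathbb E_\omega\mathcal L(\omega^z).$$
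Bayes' formula then gives
$$p_{z,i}\ge\theta_*\,\mathbb E\big[\mathcal L(\omega^z)/\mathcal L(\omega)\mid y^1,\dots,y^{i-1}\big].$$
If $p_{z,i}<\theta_*/4$, the ratio is below $1/2$ with posterior probability greater than $1/2$. Hence
$$P(p_{z,i}<\theta_*/4)\le2P\{\mathcal L(\omega^z)/\mathcal L(\omega)<1/2\}.\tag{A.9}$$

Condition on an $\omega$ with $|\omega|\le K_1$. The variables $x_j=\Phi_{j,\omega^z}/\Phi_{j,\omega}-1$ are martingale differences with values in $[-2/3,2]$. By (A.7), (A.8) and Markov's inequality,
$$P(|x_j|>\eta\mid\text{past})\le\tfrac32\,P^{\,}\big(|\Phi_{j,\omega^z}-\Phi_{j,\omega}|>\eta/2\big)\le\tfrac32\big(e^{-k}+4e^{-k}/\eta\big)\le\epsilon,$$
where the middle probability is over $y^j\sim P$ and $\epsilon=8e^{-k}/\eta$.

The truncated variables $x_j\mathbb 1\{|x_j|\le\eta\}$ have conditional means at most $2\epsilon$ in absolute value. By the Azuma–Hoeffding inequality, their centered sum is below $-1/4$ with probability at most $\exp\{-1/(32n\eta^2)\}\le e^{-k}$. By (A.3), outside an event of probability $e^{-k}+n\epsilon$,
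$$\log\frac{\mathcal L(\omega^z)}{\mathcal L(\omega)}\ge-\frac14-2n\epsilon-n\eta^2>-\log2,$$
provided $C_2$ is large. Together with (A.9) and a union bound over $z$, this gives
$$P\big(\min_zp_{z,i}<\theta_*/4\big)\le2T^2(2e^{-k}+n\epsilon).\tag{A.10}$$

*Step 6: conclusion.* The conditional density of $y^i$ given the earlier columns is the posterior mean of $\Phi_{i,\omega}$. When $\min_zp_{z,i}\ge\theta_*/4$, the posterior mean of $1+f_{i,\omega}$ equals $1+\sum_z\Delta_z=q$ exactly.

The total variation distance between the joint laws is at most the sum over $i$ of the expected distances between these conditional laws and $q$. By Step 4 and (A.10), it is at most
$$n\big\{2T^2(2e^{-k}+n\epsilon)+e^{-k}+4Te^{-k}\big\}.$$
As $n\le T^{C_0}$, this is at most $T^{-C_1}$ for large $C_2$. $\square$

***Proof of Theorem 4.*** (i) follows from Theorems 1 and 2, since both smaller nulls are contained in $\mathcal H(B)$.

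(ii) A uniformly random $g\in\{\pm1\}^T$ satisfies (G1) with probability tending to one. Fix such a path. Then $Q_g^{\otimes M}$ is an average of laws in (G1). By Theorem 3 with $C_1=C_0+1$, it is within $1/T$ of the law of $M$ independent copies of the mimicking group. It remains to place that law in the null.

For $\mathcal H(B)$, use case (O) with $\theta=B/(6T)$. The load is at most $T^{-1/2}+3\theta T\le B$.

For Example (a), use case (R).

For Example (b), use case (O) with $\theta=K/(8T)$, and condition on the break sets of all groups. The groups remain independent. Each has more than $K$ breaks with probability at most $P(|\omega|>4\theta T)\le e^{-K/4}$, and $Me^{-K/4}\to0$.

In each case a level-$\alpha$ test rejects under $Q_g^{\otimes M}$ with probability at most $\alpha+o(1)$.

(iii) This is the standard second-moment argument. The law $P_0$ of i.i.d. $N(0,1)$ data belongs to each null. Let $\bar Q$ be the average of $Q_g^{\otimes M}$ over uniform $g$. With $\tilde g$ an independent copy of $g$ and $Z\sim N(0,1)$,
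$$\mathbb E_{P_0}\Big(\frac{d\bar Q}{dP_0}\Big)^2=\mathbb E\cosh^{Mn}(\tau g'\tilde g)\le\mathbb Ee^{Mn\tau^2(g'\tilde g)^2/2}=\mathbb E\cosh^T(Z\tau\sqrt{Mn})\le(1-\lambda^2M)^{-1/2}.$$
By the Cauchy–Schwarz inequality, the rejection probability under $\bar Q$ is at most $\alpha+\{\alpha(\varepsilon^{-1/2}-1)\}^{1/2}$. The paths violating (G1) have probability $o(1)$. $\square$

***Proof of Theorem 5.*** The first claim is Theorem 1(i) with a union bound.

For the second, fix $m\in\mathcal A$. All estimates below are uniform in the candidate $D$. At most $2NK_0$ dates are removed, so by (P2) the second-moment matrices over $I$ have eigenvalues in $[c/2,2C]$ with probability tending to one. For $u\ne0$, the largest cosine between the column spaces of $F^{(m)}_{I+u}$ and $F^{(m')}_I$ is therefore at most $1-c'$, for some $c'>0$.

Let $X=F\Lambda'+E$ be any of the submatrices in the score, and let $P_F$ project onto the columns of $F$. Since $\Pi(X)\preccurlyeq XX'/\nu$,
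$$\|(I-P_F)\Pi(X)^{1/2}\|^2\le\|E\|^2/\nu=o_P(1).$$
Hence $V_u(D)\le1-c'+o_P(1)$ for $0<|u|\le N$.

Now let $X=Y_I^{(j)}$ for any $j\in\mathcal A$. The ridge identity, evaluated at $x=a_j/\|a_j\|^2$, gives
$$g_I'\{I-\Pi(X)\}g_I=\min_x\{\|g_I-Xx\|^2+\nu\|x\|^2\}\le\frac{\|E^{(j)}\|^2+\nu}{\|a_j\|^2}=o_P(T).$$
Also $\|g_I\|^2\ge cT/2$. So $\Pi(X)^{1/2}$ asymptotically fixes the unit vector $g_I/\|g_I\|$. Applying this to $m$ and to a second active group gives $V_0(D)\ge1-o_P(1)$. $\square$

## B Auxiliary Results and Proofs

**Lemma 1** (Gaussian bounds). *Assume (G1) and $n\ge c_0T$. Write $W=\delta gg'+\widetilde W$ with $\delta=\lambda/\sqrt T$. For any fixed matrix $A$, the variable $\langle A,\widetilde W\rangle$ has mean zero and variance at most $C(1+\lambda)\|A\|_F^2$. For $x\ge1$, with probability at least $1-4e^{-x}$,*
$$|\langle A,\widetilde W\rangle|\le C\|A\|_F\big\{\sqrt{(1+\lambda)x}+x/\sqrt n\big\}.$$
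*Moreover, $\|W\|\le C(1+\lambda)\sqrt T$ with probability at least $1-Ce^{-T}$.*

***Proof.*** We have $\sqrt n\,\widetilde W=ga'E'+Eag'+EE'-nI$, and we may take $A$ symmetric. The part of $\langle A,\widetilde W\rangle$ that is linear in $E$ is Gaussian, with variance $4\tau\|Ag\|^2\le C\lambda\|A\|_F^2$.

The quadratic part has variance $2\|A\|_F^2$. With probability at least $1-2e^{-x}$, it is bounded by $C(\|A\|_F\sqrt x+\|A\|x/\sqrt n)$. This is the standard tail bound for Gaussian quadratic forms (Laurent and Massart, 2000, Lemma 1).

The last claim follows from $\|EE'-nI\|\le C(\sqrt{nT}+T)$ and $\|Ea\|\le C\sqrt T\|a\|$. Both hold with the stated probability by Gaussian concentration. $\square$

**Lemma 2** (The reference path). *Assume (G1) and $n\ge c_0T$. Let $h$ be computed from $M_0$ groups with $\lambda^2M_0\ge1+\varepsilon/2$, and choose its sign so that $\rho=h'g/T\ge0$. With probability tending to one, $\rho\ge c$, $\|h\|_{\max}\le C\sqrt{\log T}$, and*
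$$\sum_th_tg_{t+u}=\rho\sum_tg_tg_{t+u}+o(T),\qquad|u|\le N,$$
*where both sums run over the dates with $t,t+u\in[T]$.*

***Proof.*** We use the following known result. Add a rank-one matrix with singular value $\mu$ to a $T\times n_0$ standard Gaussian matrix. Suppose $T\to\infty$, $T/n_0$ has a finite limit, and $\mu^4/(Tn_0)$ has a finite limit greater than one. Then the cosine between the leading left singular vector and the true one has a positive limit in probability. See Benaych-Georges and Nadakuditi (2012) when $\lim T/n_0>0$, and Feldman (2023, Theorem 1.2) when $T/n_0\to0$.

If instead $\mu^4/(Tn_0)\to\infty$, the cosine tends to one. Indeed, the centered Gram matrix then differs from its rank-one part by $O_P(\sqrt{Tn_0}+T+\mu\sqrt T)=o_P(\mu^2)$.

For the stacked reference groups, $n_0=M_0n$ and $\mu^4/(Tn_0)=\lambda^2M_0$. Passing to subsequences gives $\rho\ge c$.

The law of the data is invariant under rotations of $\mathbb R^T$ that fix $g$. Hence $h=\rho g+\sqrt{T(1-\rho^2)}\,z$, with $z$ uniform on the unit sphere of $g^\perp$. The other claims follow from $\|z\|_{\max}\le C\sqrt{\log T/T}$, which holds with probability tending to one, and from $z'x=O_P(\|x\|/\sqrt T)$ for fixed $x$. $\square$

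**Lemma 3** (Extension). *Let $H$ be the set of dates that are not last in their regime. If $(Y_t)_{t\in H}$ and $(Y_{t+1})_{t\in H}$ have the same law, then the law of $Y$ is $D$-stationary.*

***Proof.*** This is the classical Markov extension. Given a state $X=(X_t)_{t\in[T]}$, put $\tilde X_t=X_{t+1}$ for $t\in H$. Draw the remaining entries of $\tilde X$ from their conditional law under $Y$, given the entries in $H$. By assumption, this transition preserves the law of $Y$.

Let $(X^{[u]})_{u\in\mathbb Z}$ be the resulting stationary chain, and let $t_j$ be the first date of regime $j$. The processes $Z_t^{(j)}=X^{[t-t_j]}_{t_j}$ are jointly stationary, and $Z^{(j)}_t=X^{[0]}_t$ for $t$ in regime $j$. $\square$

**Lemma 4** (Load of random breaks). *In Example (a), $\mathbb E\mathcal B(D)\le10TL^{-3/2}$.*

***Proof.*** Let $\theta=1/L$. For $\ell<T$, the expected number of regimes of length $\ell$ is at most $(T\theta+2)\theta(1-\theta)^{\ell-1}$. Splitting the sum at $\ell=L$ gives
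$$\sum_\ell\theta(1-\theta)^{\ell-1}\ell^{-1/2}\le3L^{-1/2}.$$
A single regime of length $T$ contributes at most $T^{-1/2}$. Hence
$$\mathbb E\mathcal B(D)\le3(T/L+2)L^{-1/2}+T^{-1/2}\le10TL^{-3/2}.\qquad\square$$
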